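# Bayesian evidence accumulation in cliques of identical agents: termination of social exchange, and a threshold at nine agents for log-concave evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can learn from the hesitation of its members. How long does it take before hesitation has nothing left to reveal? In the model of Karamched, Stolarczyk, Kilpatrick, and Josić, each private measurement is followed by an exchange in which rational agents watch for one another's irreversible decisions. Those authors proved that the exchange ends for two identical agents whose measurements take finitely many values. Here we prove that it ends almost surely in a clique of any number $N$ of identical agents, for arbitrary mutually absolutely continuous measurement distributions. Its expected length is at most $C(1+\Delta+1/\delta)$, where $\Delta$ is the distance between the thresholds, $\delta$ is the size of the first social update, and $C$ is an absolute constant. The order $1/\delta$ is attained. When the log likelihood ratio of a measurement has a log-concave law, there is a sharp transition in group size. For $N\le 8$ no exchange has more than 84 informative steps. For every $N\ge 9$ the worst case grows like $\log(\Delta/\delta)$, and we determine the exact leading constant.

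## 1. Introduction

People and animals often see what their neighbors choose without seeing the evidence behind the choice. They also see who has not yet chosen. A rational observer should use both kinds of information, and should expect its neighbors to do the same. One agent's hesitation then changes the belief of a second, whose continued hesitation changes the belief of the first.

Karamched, Stolarczyk, Kilpatrick, and Josić [9] described this process for agents who, as in Wald's sequential test [15], commit to one of two options when their log likelihood ratio reaches a threshold. Their main result [9, Theorem 5.1] concerns two identical agents with finitely many possible measurements. Until the first decision, each belief is the sum of a private term and a deterministic social term, and the exchange that follows each measurement ends in finitely many steps. As in the work of Geanakoplos and Polemarchakis [7], termination holds because every informative step excludes one of finitely many possibilities. This argument bounds the length of the exchange only by the number of values the private evidence can take. It says nothing about continuous measurements.

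Later work has examined the waves of decisions in cliques of drift-diffusion agents. Karamched et al. [10] found that two waves typically follow the first decision in a very large clique. Bate, Pilgrim, and Mann [3] simulated smaller cliques, where further waves and unresolved indecision are common. We know of no earlier bound on the length of the exchange that is uniform over measurement distributions.

Here we obtain such bounds for cliques of identical agents. They cover the whole exchange, before and after any decisions. We first show that the exchange ends almost surely whenever the two measurement distributions are mutually absolutely continuous (Theorem 4.2). The bound on its expected length depends only on the distance between the thresholds and on the size of the first social update. The assumption of identical agents matters: two agents with slightly different thresholds can exchange information forever.

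We then assume that the evidence from one measurement is log-concave, as it is for Gaussian, Poisson, and binary measurements. In cliques of at most eight agents the length of the exchange is then bounded by a universal constant (Theorem 5.4). With nine or more agents no such constant exists, and we find the worst-case length to leading order (Theorem 6.1 and Proposition 6.2).

## 2. Definitions and setup

We use the model of [9], without the restriction to finitely many measurements. There are $N\ge2$ agents, each of whom observes all the others, and two equally likely states, $H^+$ and $H^-$. We write $P_\pm$ and $E_\pm$ for probability and expectation given $H^\pm$.

**Private evidence.** At each time $t=1,2,\dots$, agent $i$ makes a measurement $\xi^{(i)}_t$ in a measurable space $\Xi$. Given $H^\pm$, all measurements are independent with law $f_\pm$. We assume throughout that $f_+$ and $f_-$ are mutually absolutely continuous, so that no measurement reveals the state. The private evidence of agent $i$ is
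$$
\mathrm{Priv}^{(i)}_{1:t}=\sum_{k=1}^t \mathrm{LLR}(\xi^{(i)}_k),\qquad \mathrm{LLR}(\xi)=\log\frac{df_+}{df_-}(\xi).
$$
All agents use the same finite thresholds $\theta_-<0<\theta_+$, and we set $\Delta=\theta_+-\theta_-$.

**Social exchange.** Time $t$ is divided into steps $(t,l)$, $l=0,1,\dots$, and the measurement arrives at step $(t,0)$. The *history* records who has decided, at which step, and for which option. We consider only histories of positive probability. At step $(t,l)$ an undecided agent computes its *belief* $y^{(i)}_{t,l}$, the log posterior odds of $H^+$ given its own measurements and the history before that step. It irrevocably chooses $H^+$ if $y^{(i)}_{t,l}\ge\theta_+$, and $H^-$ if $y^{(i)}_{t,l}\le\theta_-$.

**Definition 2.1.** A step $(t,l)$ with $l\ge1$ is *active* if, given the preceding history, some agent decides at that step with positive probability. A step is *silent* if no agent decides at it.

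The outcome of an inactive step is known in advance, so further steps would change no belief. The exchange therefore ends at the first inactive step, and the agents take their next measurement. We let $K_t\in\{0,1,\dots,\infty\}$ be the number of active steps at time $t$.

## 3. Social information

We first separate beliefs into private and social parts. This separation is known: it appears in [9, Sections 5 and 8], and in related models in [8, 11]. We include the argument to fix notation.

**Proposition 3.1.** *At every step the belief of each undecided agent is*
$$
y^{(i)}_{t,l}=\mathrm{Priv}^{(i)}_{1:t}+\mathrm{Soc}_{t,l},
$$
*where $\mathrm{Soc}_{t,l}$ depends only on the preceding history. In particular, it is deterministic until the first decision. Given the history and the state, the measurement sequences of the undecided agents are independent and identically distributed.*

*Proof.* We use induction over steps, starting from $\mathrm{Soc}_{1,0}=0$. Fix the preceding history, and with it all earlier values of $\mathrm{Soc}$. This history occurs exactly when each agent's own measurements, combined with those values, produce the decisions recorded for that agent. It is thus a product event $\{\xi^{(j)}_{1:t}\in A_j\text{ for all }j\}$, in which all undecided agents have the same set $A_j=A$. By conditional independence and Bayes' rule, the belief of an undecided agent $i$ is
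$$
\mathrm{Priv}^{(i)}_{1:t}+\sum_{j\ne i}\log\frac{P_+(A_j)}{P_-(A_j)}. \tag{3.1}
$$
The sum is the same for every undecided $i$. The product form also gives the last claim. ∎

**The interval of indecision.** Fix $t$ and the history before step $(t,0)$, and let $A$ be the corresponding set above. Define measures on $\mathbb R$ by
$$
\mu_\pm(I)=P_\pm(\xi_{1:t}\in A,\ \mathrm{Priv}_{1:t}\in I).
$$
They satisfy $\mu_+(dx)=e^x\mu_-(dx)$. For a set $I$ of positive mass let
$$
\lambda(I)=\log\frac{\mu_+(I)}{\mu_-(I)}.
$$
Then $e^{\lambda(I)}$ is the $\mu_-$-average of $e^x$ over $I$. For an open interval, $\lambda(a,b)$ therefore lies in $(a,b)$ and is nondecreasing in both endpoints.

Write $s_l=\mathrm{Soc}_{t,l}$. As in [3, 9], an agent who was undecided before time $t$ is still undecided after step $l$ exactly when its private evidence lies in
$$
I_l=\Big(\theta_--\min_{k\le l}s_k,\ \ \theta_+-\max_{k\le l}s_k\Big). \tag{3.2}
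$$
(The formula for $\Theta_{t,0}$ in [9] has an extra intersection with $(\theta_-,\theta_+)$. We follow the decision rule of [9], which compares only the full belief with the thresholds.) Set
$$
w_l=\max_{k\le l}s_k-\min_{k\le l}s_k,\qquad \delta=w_1=|s_1-s_0|.
$$
We call $\delta$ the *first update*. It is determined by the history through step $(t,0)$. The interval $I_l$ is empty unless $w_l<\Delta$.

Step $l$ is active exactly when some agent is undecided and $I_{l-1}\setminus I_l$ has positive mass. In that case $s_l$ is either a strict new maximum or a strict new minimum, and we speak of an *upper* or a *lower* step. In particular, $K_t=0$ if $\delta=0$.

**The update after an active step.** Suppose that $n$ agents are undecided before an active step $l$, and put
$$
p_\pm=\frac{\mu_\pm(I_{l-1}\setminus I_l)}{\mu_\pm(I_{l-1})},\qquad q_\pm=1-p_\pm.
$$
Under $H^\pm$, the number $B$ of agents who decide is binomial with parameters $n$ and $p_\pm$. If $I_l$ has no mass, they all decide. Otherwise $p_+>p_-$ at an upper step and $p_+<p_-$ at a lower step. On the event $B<n$, Eq. (3.1) gives
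$$
s_{l+1}-s_l=B\log\frac{p_+}{p_-}+(n-1-B)\log\frac{q_+}{q_-}. \tag{3.3}
$$

## 4. Termination for arbitrary measurements

For the exchange to continue, social evidence must set a new record at every step. It can do so by moving further in the same direction, or by reversing across its whole previous range. The following fact limits the first possibility. Its proof is in Appendix A.

**Lemma 4.1.** *There is an absolute constant $c>0$ such that every binomial variable $B$ with parameters $n\ge1$ and $p\in(0,1)$ satisfies $P\big((n-1)p<B<n\big)\le1-c$.*

We limit reversals by a supermartingale argument in the spirit of Dubins' upcrossing inequality [6].

**Theorem 4.2.** *Consider a clique of $N\ge2$ identical agents with mutually absolutely continuous measurement distributions. Fix $t$ and a history through step $(t,0)$ that leaves some agent undecided and has $\delta>0$. Then*
$$
E_\pm[K_t\mid\text{history}]\le\frac1c\Big(3+\Delta+\frac2\delta\Big),
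$$
*where $c$ is the constant in Lemma 4.1. Consequently, with probability one, every exchange ends after finitely many steps.*

*Proof.* Changing the sign of all beliefs exchanges the two states, so it suffices to treat $H^-$. Define a *block* to be a maximal sequence of consecutive active steps of the same type.

At an active step $l$, put $Z=s_{l+1}-s_l$ on $\{B<n\}$. The one-step estimates (4.1)–(4.3) below are conditional on the history before step $l$. They are trivial if $I_l$ has no mass, so assume that it has positive mass. By Eq. (3.3), the likelihood ratio of an outcome $B<n$ is $e^Zq_+/q_-$. At a lower step $q_+>q_-$, so every event $F\subset\{B<n\}$ determined by $B$ satisfies
$$
E_-[e^Z;F]\le P_+(F). \tag{4.1}
$$

*The number of blocks.* Suppose that a lower block begins at step $l$. Follow the sequence $e^{s_l},e^{s_{l+1}},\dots$, set it to zero if all agents have decided, and stop it at the first index that is not an active lower step. By (4.1), this is a nonnegative supermartingale under $H^-$.

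We have $s_l\le\min(s_0,s_1)$, while an upper step requires social evidence above $\max(s_0,s_1)$. The block can therefore be followed by an upper block only if the supermartingale grows by a factor of at least $e^\delta$. By the maximal inequality, this has conditional probability at most $e^{-\delta}$.

Let $J$ count the lower blocks that are followed by an upper block. Applying the last bound to successive lower blocks gives $P_-(J\ge j)\le e^{-j\delta}$, so $E_-J\le1/\delta$. There are at most $2J+2$ blocks, so their expected number is at most $2+2/\delta$.

*Steps within blocks.* Let $F_l$ be the event that step $l+1$ is active and has the same type as step $l$. We claim that
$$
E_-[e^{-|Z|};F_l]\le1-c. \tag{4.2}
$$
At an upper step, the right side of Eq. (3.3) is an increasing affine function of $B$. Its value at $B=(n-1)p_-$ is
$$
(n-1)\Big(p_-\log\frac{p_+}{p_-}+q_-\log\frac{q_+}{q_-}\Big)\le0,
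$$
by Jensen's inequality. Since $Z>0$ on $F_l$, this event requires $(n-1)p_-<B<n$. Lemma 4.1 gives $P_-(F_l)\le1-c$, which implies (4.2). At a lower step, the same argument with the states exchanged gives $P_+(F_l)\le1-c$. Now $Z<0$ on $F_l$, so (4.2) follows from (4.1).

Since $e^{-z}\ge1-\min(z,1)$ for $z\ge0$, inequality (4.2) yields
$$
c\le P_-(F_l^{\,c})+E_-[\min(|Z|,1);F_l]. \tag{4.3}
$$
The event $\{K_t\ge l\}$ is determined before step $l$. Average (4.3) over this event and sum over $l\ge1$. The left sides add up to $cE_-K_t$. The first terms on the right add up to at most the expected number of blocks.

For the second terms, note that $|Z|=w_{l+1}-w_l$ on $F_l$, and that $w_l<\Delta$ whenever step $l+1$ is active. Along any realization these terms therefore add up to at most $\Delta+1$, where the $1$ accounts for a possible last increment. Hence $cE_-K_t\le 3+\Delta+2/\delta$.

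If $\delta=0$ or no agent is undecided, then $K_t=0$. There are only countably many finite histories, so induction on $t$ shows that almost surely every $K_t$ is finite. ∎

### Example: An exchange of length $1/\delta$

The order $1/\delta$ cannot be improved for any $N\ge2$, even with finitely many measurements. Take $\theta_\pm=\pm1$, $0<\delta\le1/8$, $R=\lfloor1/\delta\rfloor$, and $M=N-1$. Choose
$$
0=\epsilon_0<\epsilon_1=\delta<\epsilon_2<\dots<\epsilon_{R+1}<2\delta,
$$
and put $\sigma_l=(-1)^{l+1}\epsilon_l$. The possible measurements are $x_l=(-1)^{l+1}(1-\epsilon_l)$ for $0\le l\le R$, and $x_{R+1}=\sigma_{R+1}/M$. Starting from $\omega_{R+1}=1$, define weights backward by
$$
\frac{\omega_l}{\sum_{k>l}\omega_k}=\frac{e^{\sigma_l/M}-e^{\sigma_{l+1}/M}}{e^{x_l}-e^{\sigma_l/M}}.
$$
The numerator and denominator on the right have the same sign. In absolute value the first is at most $4e^{1/4}\delta/M$ and the second is at least $e^{-1/4}-e^{-3/4}$. The ratio therefore lies in $(0,17\delta/M)$. By construction,
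$$
\sum_{k\ge l}\omega_ke^{x_k}=e^{\sigma_l/M}\sum_{k\ge l}\omega_k. \tag{4.4}
$$

Let $f_-(x_k)$ be proportional to $\omega_k$, and let $f_+(x_k)=e^{x_k}f_-(x_k)$. By Eq. (4.4) with $l=0$, $f_+$ is a probability distribution. Along the silent history at $t=1$, Eq. (4.4) shows inductively that $s_l=\sigma_l$ and that step $l\le R$ excludes exactly $x_l$. The first update is thus $\delta$, and $K_1\ge R$ whenever all agents draw $x_{R+1}$. Under either state this has probability at least
$$
e^{-4\delta}(1+17\delta/M)^{-N(R+1)}\ge e^{-39}.
$$
Given that step $(1,0)$ is silent, the expectation of $K_1$ is therefore at least $e^{-39}\lfloor1/\delta\rfloor$.

### Example: Unequal thresholds

Termination can fail if the agents are not identical. Consider the measurement densities
$$
f_\pm(x)=\frac{e^{\pm x/2}}{4\sinh(1/2)},\qquad -1<x<1. \tag{4.5}
$$
Both are bounded by $1$, and $\mathrm{LLR}(x)=x$. At $t=1$, direct integration gives $\lambda(a,b)=(a+b)/2$ for every $(a,b)\subset(-1,1)$.

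Let $0<\eta<1/8$, and give two agents the threshold intervals $(-1,1-2\eta)$ and $(-1+2\eta,1)$. Eq. (3.1) still holds, now with a different set for each agent. Along the silent history their social terms are $s_l$ and $-s_l$, and their intervals of indecision are $(-1,1-2\eta-s_l)$ and its mirror image. Hence
$$
s_{l+1}=\eta+\frac{s_l}{2},\qquad s_l=2\eta(1-2^{-l}).
$$
Every step is active. Yet neither agent decides at any step if $\xi^{(1)}_1\le1-4\eta$ and $\xi^{(2)}_1\ge-1+4\eta$. Thus $K_1=\infty$ with probability at least $1-8\eta$.

## 5. Log-concave measurements in small cliques

The first example above relied on an irregular measurement distribution. We next consider a class that contains the usual models of evidence.

**Definition 5.1.** The measurements are *log-concave* if the law of $\mathrm{LLR}(\xi)$ under $H^-$, equivalently under $H^+$, satisfies one of two conditions. In the *continuous case* it has a log-concave density. In the *lattice case* it is supported on consecutive points of a lattice $x_0+h\mathbb Z$ and has a log-concave mass function.

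Examples are Gaussian measurements of equal variance, exponential waiting times, Poisson counts, and all binary measurements.

**The gain of a step.** Call a bounded open interval *admissible* if it has positive $\mu_\pm$-mass and, in the lattice case, its endpoints belong to $tx_0+h\mathbb Z$. For such an interval $I=(a,b)$, define the positive numbers
$$
U(I)=b-\lambda(I),\qquad V(I)=\lambda(I)-a.
$$
Suppose that one admissible interval is obtained from another by moving a single endpoint. The *gain* of this move is the absolute change in $\lambda$ divided by the distance moved. The next lemma, proved in Appendix B, says that the gains at opposite ends cannot both be large.

**Lemma 5.2.** *Assume that the measurements are log-concave.*

*(i) Every gain is at most $1$, and $U$ and $V$ are nondecreasing under inclusion of admissible intervals.*

*(ii) Let $I\supset I'\supset I''$ be admissible, where the two successive moves are at opposite ends and have gains $\gamma$ and $\gamma'$. Then*
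$$
\gamma\gamma'\le\frac14\cdot\frac{U(I)V(I)}{U(I'')V(I'')}.
$$

**Silence reverses social evidence.** In the lattice case we round the endpoints in Eq. (3.2) outward to the lattice, which does not change the lattice points in $I_l$. In both cases denote the endpoints by $a_l$ and $b_l$, and set $W_l=\Delta-(b_l-a_l)$. This number increases strictly at every active step. In the continuous case $W_l=w_l$. In the lattice case $w_l-2h<W_l\le w_l$, and each active step increases $W_l$ by at least $h$.

Suppose that step $l$ is active and silent, with $n$ agents undecided, and that step $l+1$ is also active. Eq. (3.3) with $B=0$ reads
$$
s_{l+1}-s_l=(n-1)\big(\lambda(I_l)-\lambda(I_{l-1})\big).
$$
This is nonpositive after an upper step and nonnegative after a lower step. The two steps therefore have opposite types, and $w_{l+1}=|s_{l+1}-s_l|$. Writing $\gamma_l$ for the gain of the move from $I_{l-1}$ to $I_l$, we obtain
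$$
W_{l+1}\le(n-1)\,|\lambda(I_l)-\lambda(I_{l-1})|=(n-1)\gamma_l(W_l-W_{l-1}). \tag{5.1}
$$

**Runs.** A *run* is a sequence of consecutive active steps, all silent except possibly the last. In the lattice case we also require it to begin at step 3 or later. Splitting after each step that contains a decision divides the exchange into runs, apart from at most two initial steps. The number $n$ of agents undecided at the start differs from run to run.

In the lattice case, a run can exist only if steps 1 and 2 are active. Then $W_2>0$, and $W_l>\max(h,\delta-2h)\ge\delta/3$ at every active step $l\ge3$. If we relabel the steps of a run as $1,\dots,R$, we therefore have in both cases
$$
0\le W_0<W_1<\dots<W_R,\qquad W_1\ge\delta/3. \tag{5.2}
$$
Put $\rho_l=W_l/W_{l-1}>1$, with $\rho_1=\infty$ if $W_0=0$. For $1<\rho<\infty$ let
$$
\varphi(\rho)=\frac{\rho^2}{\rho-1}.
$$
This function decreases on $(1,2]$, and its minimum is $\varphi(2)=4$.

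**Proposition 5.3.** *Assume that the measurements are log-concave, and consider a run of $R$ steps with $n$ undecided agents. For every even $m$ with $2\le m\le R-3$,*
$$
\prod_{l=2}^m\varphi(\rho_l)\le\frac{(n+1)^2}{4}\Big(\frac{n-1}{2}\Big)^m.
$$

*Proof.* By (5.1) we have $n\ge2$, and
$$
(n-1)\gamma_l\ge\frac{\rho_{l+1}}{1-1/\rho_l},\qquad 1\le l<R. \tag{5.3}
$$
Multiply these inequalities for $l=1,\dots,m$, and drop the factors $\rho_{m+1}$ and $(1-1/\rho_1)^{-1}$, which are at least $1$. Then apply Lemma 5.2(ii) to the pairs of steps $(1,2),\dots,(m-1,m)$. With $U_l=U(I_l)$ and $V_l=V(I_l)$, the bounds telescope to give
$$
\prod_{l=2}^m\varphi(\rho_l)\le(n-1)^m\prod_{l=1}^m\gamma_l\le\Big(\frac{n-1}2\Big)^m\frac{U_0V_0}{U_mV_m}.
$$

It remains to bound the last ratio. Steps $m+1$ and $m+2$ are silent, have opposite types, and are each followed by an active step. By (5.1), each changes $\lambda$ by at least $W_m/(n-1)$. The upper step lowers $V$ by its change in $\lambda$, and the lower step does the same to $U$. Both quantities stay positive, so Lemma 5.2(i) gives $U_m,V_m\ge W_m/(n-1)$.

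Since $U+V$ is the length of the interval,
$$
(U_0-U_m)+(V_0-V_m)=W_m-W_0\le W_m,
$$
and both differences on the left are nonnegative. Hence $U_0/U_m+V_0/V_m\le n+1$. The product of these two ratios is then at most $(n+1)^2/4$. ∎

Each factor on the left in Proposition 5.3 is at least $4$. Arbitrarily long runs therefore require $(n-1)/2\ge4$, that is, $n\ge9$.

**Theorem 5.4.** *Consider a clique of $N\le8$ identical agents with log-concave measurements. For all thresholds and all $t$, we have $K_t\le84$ almost surely.*

*If $N=2$, then up to and including its first decision, an exchange has at most one active step in the continuous case and at most two in the lattice case.*

*Proof.* We bound the length $R$ of a run with $n$ undecided agents. Since gains are at most $1$, inequality (5.1) gives $\rho_{l+1}\le(n-1)(1-1/\rho_l)$. Every ratio within the run must exceed $1$.

- For $n\le2$ we would have $\rho_2\le1$, so $R\le1$.
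- For $n=3$ we would have $\rho_2\le2$ and $\rho_3\le1$, so $R\le2$.
- For $n=4$ the bounds on $\rho_2,\dots,\rho_5$ are $3,\,2,\,3/2,\,1$, so $R\le4$.

Now let $5\le n\le8$ and $R\ge5$. Take the largest even number $m=2j\le R-3$, so that $R\le2j+4$. Proposition 5.3 and $\varphi\ge4$ give
$$
\Big(\frac{8}{n-1}\Big)^{j}\le n+1.
$$
For $n=5,6,7,8$ this forces $j\le2,4,7,16$, respectively. We arrive at the following bounds.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| bound on $R$ | 1 | 1 | 2 | 4 | 8 | 12 | 18 | 36 |

Each value of $n$ occurs in at most one run of the exchange. The entries sum to $82$, and the lattice case adds at most two steps.

The claim for two agents in the continuous case is the bound $R\le1$. In the lattice case, suppose that the first three steps of the exchange are active and the first two are silent. Then (5.1) gives $W_3\le W_2-W_1$. This contradicts $W_3\ge W_2+h$ and $W_1\ge W_0+h>-h$. ∎

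**Remark:** The random walk used in Fig. 5 of [9], with step probabilities $e/7$, $(6-e)/7$, and $1/7$, is log-concave. In the absence of a decision, Theorem 5.4 shows that $\mathrm{Soc}_{t,l}$ is constant from $l=3$ on. The inset of that figure reports convergence in seven steps, which cannot all be active steps of the exact recursion.

## 6. Larger cliques

For $N\ge9$ the equation $\varphi(r)=(N-1)/2$ has real roots. The smaller one is
$$
r_N=\frac{N-1-\sqrt{(N-1)(N-9)}}{4}\in(1,2].
$$
For instance, $r_9=2$ and $r_{10}=3/2$. We show that $r_N$ is the slowest rate at which the oscillation of social evidence can grow during a long exchange. Write $\log^+x=\max(\log x,0)$.

**Theorem 6.1.** *Consider a clique of $N\ge9$ identical agents with log-concave measurements. Let $r=r_N$ if $N\ge10$, and let $r$ be any number in $(1,2)$ if $N=9$. There is a constant $C(N,r)$ such that, almost surely, every exchange with first update $\delta>0$ satisfies*
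$$
K_t\le\frac{\log^+(\Delta/\delta)}{\log r}+C(N,r).
$$

*Proof.* Put $g=(N-1)/2$, so that $\varphi(r)\ge g$. The function $x\mapsto\log\varphi(e^x)$ has derivative $(e^x-2)/(e^x-1)$ and is therefore convex on $(0,\infty)$. Its tangent at $x=\log r$ gives
$$
\log\varphi(\rho)\ge\log g-\beta\log(\rho/r),\qquad\beta=\frac{2-r}{r-1}>0.
$$

For a run of length $R\ge5$, let $m$ be the largest even number not exceeding $R-3$. Insert the tangent bound into Proposition 5.3, and use $n\le N$ and $\rho_2\cdots\rho_m=W_m/W_1$. The result is
$$
(R-5)\log r\le(m-1)\log r\le\log\frac{W_m}{W_1}+\frac1\beta\log\frac{g(N+1)^2}{4}.
$$
The intervals $[W_1,W_m]$ belonging to different runs are disjoint. They lie in $[\delta/3,\Delta]$, by (5.2) and because $I_m$ is nonempty. The terms $\log(W_m/W_1)$ thus sum to at most $\log^+(3\Delta/\delta)$. There are at most $N$ runs and at most two other steps, so the bound follows. ∎

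The leading term cannot be improved.

**Proposition 6.2.** *Let $N\ge9$, $r=r_N$, and $0<\delta<1$. There are log-concave measurements and thresholds with $2<\Delta<3$ for which the silent history at $t=1$ has first update $\delta$ and exactly*
$$
R=1+\Big\lceil\frac{\log(\Delta/\delta)}{\log r}\Big\rceil
$$
*active steps. Under either state, $P_\pm(K_1\ge R)>0$, and $P_\pm(K_1\ge k)\ge1-N\delta r^{k-2}$ for $1\le k\le R$.*

*Moreover, for each $N\ge9$ there is no uniform bound on $K_1$ over log-concave measurements with finitely many values, or over Gaussian measurements.*

*Proof.* Use the densities (4.5), and put $g=(N-1)/2$, so that $1-1/r=r/g$. Choose
$$
\theta_-=-1+\delta/g,\qquad\theta_+=1+\delta/r.
$$
Silence at step $0$ places each measurement in $(-1+\delta/g,1)$. The midpoint of this interval is $\delta/(2g)$, so $s_1=\delta$. Step $1$ then removes a piece of length $\delta(1-1/r)$ from the top of the support.

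Suppose that a silent step $l$ removes a piece of length $w_l(1-1/r)$. The midpoint moves by half of this length, so social evidence reverses by $g\,w_l(1-1/r)=rw_l$. Hence $w_{l+1}=rw_l$. If $w_{l+1}<\Delta$, step $l+1$ removes a piece of length $w_{l+1}(1-1/r)$ from the opposite end. Otherwise it removes everything. By induction $w_l=\delta r^{l-1}$, and the last active step is the first one with $w_l\ge\Delta$. This is step $R$.

The interval $I_{R-1}$ has positive mass, so $P_\pm(K_1\ge R)>0$. The total length removed at steps $0,\dots,k-1$ is
$$
\sum_{l=0}^{k-1}\frac{\delta r^l}{g}<\delta r^{k-2}.
$$
The densities are at most $1$, so a union bound over agents gives the stated probability.

For finitely many values, replace (4.5) by masses proportional to $e^{\pm x/2}$ on $h\mathbb Z\cap(-1,1)$. These measurements are log-concave, and again $\mathrm{LLR}(x)=x$. As $h\to0$, the masses of intervals converge uniformly to those under (4.5). By induction on $l<R$, so do the silent values $s_l$ and the masses of $I_l$ and $I_{l-1}\setminus I_l$. The limiting masses are positive, so for small $h$ we have $K_1\ge R-1$ with positive probability. Now let $\delta\to0$.

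For Gaussian measurements, take means $\pm\tau^2/2$, variance $\tau^2$, and thresholds $\pm1+\eta$ with $\eta>0$ small. Up to a common factor, the densities converge to $e^{\pm x/2}$ uniformly on bounded sets as $\tau\to\infty$. In this limit $\lambda$ is the midpoint, and the silent history satisfies
$$
w_0=0,\qquad w_1=2g\eta,\qquad w_{l+1}=g(w_l-w_{l-1})
$$
as long as $w_l<2$. Indeed, since $g\ge4$, induction gives $2w_l\le w_{l+1}\le gw_l$, so every reversal sets a new record. Given $k$, choose $\eta<g^{-k}$. Then $I_l$ and $I_{l-1}\setminus I_l$ have positive length for all $l\le k$, and this persists for large finite $\tau$. ∎

In the first construction, nobody would decide at $t=1$ if $\delta$ were zero. For every $\delta\in(0,1)$, someone decides at $t=1$ with probability one. An arbitrarily small asymmetry is amplified until continued silence becomes impossible.

## 7. Discussion

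Termination in [9, Theorem 5.1] rests on the finiteness of the measurement space. We have shown that in a clique of identical agents it has a second cause, which needs no finiteness. Silence always pushes social evidence back against its latest record. For log-concave measurements, each additional silent neighbor contributes an average gain of at most about one half, while a sustained oscillation needs a total gain of four. Eight neighbors, and hence nine agents, are required. The constant four is familiar from Wall's chain sequences [16], and the ratio substitution in (5.3) is the standard device of that theory.

Other results on the length of Bayesian exchanges concern different protocols. Aaronson [1] bounds the number of messages needed for approximate agreement when agents announce their expectations. On infinite state spaces, exact consensus can require transfinitely many rounds [5]. Our agents reveal only an irreversible choice and need not agree, but their exchange stops exactly. Waves of irreversible actions also arise in the strategic exit game of Murto and Välimäki [12], where stopping rules are set in equilibrium.

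The proof of Theorem 4.2 uses only the description of a single exchange in Section 3. It therefore applies to the waves that follow the first decision in the homogeneous drift-diffusion clique of [10]. With thresholds $\pm\theta$, that model has $\delta=\theta$ and $\Delta=2\theta$. The expected number of waves is thus bounded uniformly in $N$, including the intermediate group sizes simulated in [3].

Three features of our bounds are sharp: the order $1/\delta$, the critical size nine, and the rate $r_N$. We have not optimized the constants $c$ and $84$, and we do not know the best dependence on $\Delta$ in Theorem 4.2. Our results are also restricted to cliques. In other networks, even identical agents hold different social evidence, and the example with unequal thresholds suggests that termination may then depend on the graph.

## Appendix A. Proof of Lemma 4.1

Let $v=np(1-p)$. The complement of $\{(n-1)p<B<n\}$ contains $\{B\le np-1\}$. By the Berry–Esseen theorem, the probability of this event is $1/2+O(v^{-1/2})$, with an absolute implied constant. It is therefore at least $1/4$ when $v$ exceeds some absolute constant $v_0$.

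The complement also contains $\{B=0\}$ and $\{B=n\}$. With $x=\min(p,1-p)$, one of these has probability
$$
(1-x)^n\ge e^{-nx/(1-x)}\ge e^{-4v}.
$$
We may take $c=\min(1/4,e^{-4v_0})$. ∎

## Appendix B. Bounding the gains of log-concave evidence

Here we prove Lemma 5.2. The ingredients are the classical monotonicity of likelihood ratios and hazard rates of log-concave laws; see [2, 4].

Convolution preserves log-concavity, both for densities on $\mathbb R$ and for mass functions on consecutive integers [13, 14]. So does restriction to an interval. At time $t+1$, the measure $\mu_\pm$ is obtained by restricting its predecessor to the last interval of indecision and convolving with the law of $\mathrm{LLR}(\xi)$. By induction, $\mu_\pm$ has a log-concave density or mass function $\pi_\pm$, with $\pi_+(x)=e^x\pi_-(x)$.

In the continuous case we choose the version of $\pi_\pm$ that is positive and continuous on an open interval and zero elsewhere. It is bounded. In the lattice case, integrals below are sums and all shifts are multiples of $h$.

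**Shifting an interval.** If $I$ and $I+x$ are admissible and $x>0$, then
$$
\lambda(I+x)\le\lambda(I)+x. \tag{B.1}
$$
Indeed, for $z<z'$, log-concavity gives $\pi_-(z+x)\pi_-(z')\ge\pi_-(z'+x)\pi_-(z)$. Multiplying by $e^{z'}-e^z$ and integrating over $z<z'$ in $I$, we obtain
$$
\frac{\int_Ie^z\pi_-(z+x)\,dz}{\int_I\pi_-(z+x)\,dz}\le\frac{\int_Ie^z\pi_-(z)\,dz}{\int_I\pi_-(z)\,dz}.
$$
The left side is $e^{\lambda(I+x)-x}$ and the right side is $e^{\lambda(I)}$.

**Local gains.** Let $I=(a,b)$ be admissible. In the lattice case define
$$
G_+(I)=\frac{\lambda(a,b+h)-\lambda(a,b)}h,\qquad G_-(I)=\frac{\lambda(a,b)-\lambda(a-h,b)}h.
$$
In the continuous case take the limits of these expressions as $h\downarrow0$. Both quantities are nonnegative. Applying (B.1) to $(a-h,b)$ with shift $h$ gives
$$
G_+(I)+G_-(I)\le1. \tag{B.2}
$$

The gain of a move of the upper endpoint is an average of $G_+$ over intermediate intervals, and likewise for the lower endpoint and $G_-$. On the lattice this is a telescoping sum. In the continuous case it holds because $\lambda$ is locally Lipschitz in the endpoints. Every gain is therefore at most $1$.

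Moving $b$ outward thus raises $\lambda$ by an amount between zero and the distance moved, so neither $U$ nor $V$ decreases. The same is true when $a$ moves outward. This proves (i).

**Comparing nested intervals.** Put $\kappa(I)=\pi_+(b)/\mu_+(I)$. Since $\pi_-(b)/\mu_-(I)=\kappa(I)e^{-U(I)}$, we have $G_+(I)=\Phi(\kappa(I),U(I))$, where
$$
\Phi(\kappa,u)=\kappa(1-e^{-u})\qquad\text{or}\qquad\Phi(\kappa,u)=\frac1h\log\frac{1+\kappa}{1+\kappa e^{-u}}
$$
in the continuous and lattice cases, respectively. For $\kappa,u\ge0$, both functions are nondecreasing in $\kappa$, concave in $u$, and zero at $u=0$. In particular, $\Phi(\kappa,u)/u$ is nonincreasing in $u$.

Let $I^*=(a^*,b^*)\subset I$ be admissible. We claim that $\kappa(I)\le\kappa(I^*)$. This is clear if $\pi_+(b)=0$. Otherwise $\pi_+(b^*)>0$ as well, and log-concavity gives
$$
\frac1{\kappa(I)}=\int_{0<z<b-a}\frac{\pi_+(b-z)}{\pi_+(b)}\,dz\ \ge\ \int_{0<z<b^*-a^*}\frac{\pi_+(b^*-z)}{\pi_+(b^*)}\,dz=\frac1{\kappa(I^*)}.
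$$
Since $U(I)\ge U(I^*)$, the properties of $\Phi$ give the first of the inequalities
$$
G_+(I)\le G_+(I^*)\frac{U(I)}{U(I^*)},\qquad G_-(I)\le G_-(I^*)\frac{V(I)}{V(I^*)}. \tag{B.3}
$$
The second follows by reflecting $x\mapsto-x$ and exchanging the two states.

Now let $I\supset I'\supset I''$ be as in (ii). Every intermediate interval of either move lies between $I''$ and $I$. By (B.3) and (i), the gain at the upper end is at most $G_+(I'')U(I)/U(I'')$, and the gain at the lower end is at most $G_-(I'')V(I)/V(I'')$. Finally, (B.2) gives $G_+(I'')G_-(I'')\le1/4$. This proves (ii). ∎
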